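# The complexity of variance reduction for bilinearly coupled saddle point problems in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strongly convex-concave saddle point problems on $\mathbb R^d\times\mathbb R^d$ whose bilinear coupling is an average of $N$ matrices, and we count products with the individual matrices and their transposes. Let $\kappa$ be the root mean square of their norms divided by the geometric mean of the strong convexity constants. We prove that reducing the expected squared distance to the solution by a factor $\epsilon\le 1/2$ costs
$$\Theta\Big(N\min\Big\{d,\ 1+\frac{\log(1/\epsilon)}{\log(1+\sqrt N/\kappa)}\Big\}\Big)$$
products, for all $N$, $d$ and $\kappa$. Thus either variance reduction or reading all the matrices is optimal, even when $N$ is much larger than $d$. The lower bound covers all randomized methods. If $N\le e^d$, it persists when every matrix obeys the same norm bound. For $N$ above a universal constant, repeated products with one matrix cannot reduce the order of the number of switches between matrices, unless $\Omega(Nd)$ products are used.

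**Keywords:** Variance reduction, Saddle point problem, Finite sum, Oracle complexity, Random matrix.

**Mathematics Subject Classifications (2020)**: 90C47, 90C60, 65Y20, 60B20.

## 1 Introduction

This paper determines the cost of the following problem.

**Problem 1.1** Let $f,g\colon\mathbb R^d\to\left]-\infty,+\infty\right]$ be proper lower semicontinuous convex functions such that $f$ is $\theta_1$-strongly convex and the conjugate $g^\star$ is $\theta_2$-strongly convex, with $\theta_1,\theta_2>0$. Let $\lambda>0$ and let $L_1,\dots,L_N$ be $d\times d$ matrices such that
$$\frac1N\sum_{i=1}^N\|L_i\|^2\le\lambda^2. \tag{1.1}$$
Set $L=\frac1N\sum_iL_i$ and $\kappa=\lambda/\sqrt{\theta_1\theta_2}$. The problem is to find the saddle point $\mathsf z^\dagger$ of
$$K(x,v)=f(x)+\langle Lx\mid v\rangle-g^\star(v). \tag{1.2}$$

Replacing $f$ by $f+h$ and $g$ by an infimal convolution $\ell\,\square\,g$ gives the structured problem of Vũ and Papadimitriou [16].

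**Prior and related work**: In [16], $h$ and $\ell^\star$ are sums of $N$ terms with $\mu$-Lipschitz gradients. The total average complexity reported there for $\theta_1=\theta_2$ is $\mathcal O((N+\mu/\theta_1)\log(1/\epsilon))$. It is compared with the bounds of [1, 5], which for Problem 1.1 have the form $\mathcal O((N+\sqrt N\kappa)\log(1/\epsilon))$. However, [16] applies the whole of $L$ at every iteration and does not count these products. This raises two questions. Can the factor $\sqrt N$ be removed when the coupling is sampled too? Can it at least be removed when $N\gg d$, the regime where sketches and sampled preconditioners are most promising? The available lower bounds are as follows.

(i) Han, Xie and Zhang [10] obtain the factor $\sqrt N$ for linear-span methods with a prescribed sampling distribution, under an averaged smoothness condition weaker than (1.1). The case of individually bounded components is left open there; see also [8]. Zhou [19] allows adaptive indices, in dimension at least $N$, and raises the problem of removing the span restriction.

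(ii) Arbitrary randomized methods are treated in [17] for convex minimization, and in [13] for individually smooth nonconvex minimization. These results let the dimension be as large as the proof requires.

(iii) For a single matrix, $\Omega(\kappa\log(1/\epsilon))$ products are needed to solve linear systems of sufficiently large dimension [7]. Bounds that are linear or nearly linear in $d$ are proved for ill-conditioned systems in [4, 7, 18].

When $N\gg d$, the answers received by a method can span the whole space long before it completes one pass. A lower bound must then measure partial information in every direction.

**Contribution**: Write
$$k_\epsilon=1+\frac{\log(1/\epsilon)}{\log(1+\sqrt N/\kappa)}. \tag{1.3}$$

(i) The total average complexity of Problem 1.1 is $\Theta(N\min\{d,k_\epsilon\})$ for all $N,d,\kappa$ and $\epsilon\le1/2$ (Theorem 4.8). Variance reduction is therefore optimal as soon as the dimension exceeds its number of passes. For $N\le e^d$, the same holds under $\max_i\|L_i\|\le\lambda$.

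(ii) For $N$ above a universal constant, a method must use $\Omega(Nd)$ products or make $\Omega(Nk_\epsilon)$ separate visits to the matrices, however much adaptive work it does during a visit.

(iii) For matrix games on Euclidean unit balls, an expected duality gap $\epsilon$ costs $\Theta(\min\{\lambda^2/\epsilon^2,\sqrt N\lambda/\epsilon,Nd\})$ products, provided $d$ and $\lambda/\epsilon$ exceed universal constants (Corollary 4.9).

The upper bounds use known techniques. The new part is the lower bound. We show that a small fraction of a pass over $N$ Gaussian matrices can be simulated from one nonadaptive, partial observation of their sum. We then bound the progress that such an observation allows.

**Structure**: Section 2 fixes the model. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Preliminaries

**Notations.** The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the Loewner order $\preceq$. The letters $c$ and $C$ denote positive universal constants, which we do not optimize.

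A *standard skew matrix* $G$ is a skew-symmetric $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries above the diagonal. The covariance of a random skew-symmetric matrix $Z$ is the quadratic form $X\mapsto\operatorname{Var}\operatorname{tr}(X^\top Z)$ on skew-symmetric matrices. For $D\succeq0$, the covariance of $D^{1/2}GD^{1/2}$ is
$$\mathcal C[D]\colon X\mapsto\tfrac2d\|D^{1/2}XD^{1/2}\|_F^2. \tag{2.1}$$

**Assumptions.** Distances are measured by $\theta_1\|x\|^2+\theta_2\|v\|^2$. After rescaling $x$ and $v$, we assume that $\theta_1=\theta_2=1$ and $\lambda=\kappa$. We set $s=\sqrt N/\kappa$.

**Definition 2.1** *A call submits $(i,x,v)$ and returns $(L_ix,L_i^\top v)$. A method receives a starting point $\mathsf z_0$ and all the data except the matrices. Its calls, its stopping rule and its output $\hat{\mathsf z}$ are arbitrary measurable functions of these data, of a random seed and of the previous answers. A visit is a maximal run of consecutive calls with the same index.*

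**Definition 2.2** *A method is $\epsilon$-accurate if $\mathsf E\|\hat{\mathsf z}-\mathsf z^\dagger\|^2\le\epsilon\|\mathsf z_0-\mathsf z^\dagger\|^2$ on every instance. Its total average complexity is the supremum, over all instances, of its expected number of calls.*

**Lemma 2.3** *Let $G$ be a standard skew matrix.*

(i) *$\mathsf E\|G\|^2\le10$ and $\mathsf P(\|G\|>10)\le e^{-2d}$.*

(ii) *If $\theta\ge1/d$ and $\|b\|=1$, then $\mathsf E\|(\theta I+G)^{-1}b\|^2\le2/\theta$.*

(iii) *Every Gaussian vector $Z$, centered or not, satisfies $\mathsf P(\|Z\|^2<t\,\mathsf E\|Z\|^2)\le\sqrt{et}$ for $t>0$.*

*Proof.* (i) Write $G=(X-X^\top)/\sqrt2$, where $X$ has independent $\mathcal N(0,1/d)$ entries. The standard bounds $\mathsf E\|X\|\le2$, $\operatorname{Var}\|X\|\le1/d$ and $\mathsf P(\|X\|>2+t)\le e^{-dt^2/2}$ give the claim [6].

(ii) Set $R=(\theta I+G)^{-1}$ and $\zeta=\operatorname{tr}R/d$. Then $\theta\|R\|_F^2=d\zeta$. Gaussian integration by parts gives $\mathsf E\operatorname{tr}(GR)=d^{-1}\mathsf E[(\operatorname{tr}R)^2-\|R\|_F^2]$. Taking traces in $(\theta I+G)R=I$, we get
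$$1=\theta\,\mathsf E\zeta+\mathsf E\zeta^2-\frac{\mathsf E\zeta}{\theta d}\ge(\mathsf E\zeta)^2-\mathsf E\zeta .$$
Hence $\mathsf E\zeta\le2$. By orthogonal invariance, $\mathsf E\|Rb\|^2=\mathsf E\zeta/\theta$.

(iii) We may assume $\mathsf E\|Z\|^2>0$. In a suitable basis the coordinates of $Z$ are independent, with means $a_j$ and variances $v_j$. For $u>0$,
$$\mathsf Ee^{-u\|Z\|^2/2}=\prod_j\Big((1+uv_j)\exp\frac{ua_j^2}{1+uv_j}\Big)^{-1/2}\le\big(1+u\,\mathsf E\|Z\|^2\big)^{-1/2}.$$
Apply Markov's inequality with $1/u=t\,\mathsf E\|Z\|^2$. □

## 3 Algorithm and convergence properties

### 3.1 Algorithm

Set $\boldsymbol A=\partial f\times\partial g^\star$, $\boldsymbol L_i(x,v)=(L_i^\top v,-L_ix)$ and $\boldsymbol L=\frac1N\sum_i\boldsymbol L_i$. Then $\boldsymbol A$ is $1$-strongly monotone, $\boldsymbol L$ is skew, and $0\in(\boldsymbol A+\boldsymbol L)\mathsf z^\dagger$. Write $J_\gamma=(I+\gamma\boldsymbol A)^{-1}$. The indices $i_k$ below are independent and uniform.

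**Algorithm 3.1** Apply the first case that holds.

▷ Case 1: $d\le k_\epsilon$. Read all the matrices with $Nd$ calls and return $\mathsf z^\dagger$.

▷ Case 2: $s\le1$. Set $p=1/(2N)$, $\gamma=sp$ and $\mathsf w_0=\mathsf z_0$. Perform $\lceil4\gamma^{-1}\log(1/\epsilon)\rceil$ iterations of
$$\begin{cases}\mathsf y_k=J_\gamma\big((1-p)\mathsf z_k+p\mathsf w_k-\gamma\boldsymbol L\mathsf w_k\big)\\ \mathsf z_{k+1}=\mathsf y_k-\gamma\boldsymbol L_{i_k}(\mathsf y_k-\mathsf w_k)\\ \mathsf w_{k+1}=\mathsf z_{k+1}\text{ with probability }p,\text{ and }\mathsf w_k\text{ otherwise.}\end{cases}$$

▷ Case 3: $s>1$. Perform $\lceil(k_\epsilon-1)/2\rceil$ epochs. An epoch starts from the current point, renamed $\mathsf z_0$, and makes $16N$ steps
$$\mathsf z_{k+1}=J_{\gamma_k}\big(\mathsf z_k-\gamma_k(\boldsymbol L\mathsf z_0+\boldsymbol L_{i_k}(\mathsf z_k-\mathsf z_0))\big),\qquad\gamma_k=\frac1{k+2\kappa^2}.$$

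**Remark 3.2** Case 2 is the loopless forward-backward-forward method of [1]. Case 3 is the method of [3] with decreasing stepsizes. The logarithmic gain for large $N$ was observed for minimization in [11].

### 3.2 Convergence properties

**Theorem 3.3** *The last iterate of Algorithm 3.1 is $\epsilon$-accurate, and its total average complexity is at most $17N\min\{d,k_\epsilon\}$.*

*Proof.* Case 1 is immediate. Let a tilde denote subtraction of $\mathsf z^\dagger$, and set $a_k=\mathsf E\|\tilde{\mathsf z}_k\|^2$.

In Case 2 we have $\gamma^2\kappa^2=p/2$ and $\gamma\le p\le1/2$. Strong monotonicity gives
$$\langle(1-p)\mathsf z_k+p\mathsf w_k-\mathsf y_k-\gamma\boldsymbol L\tilde{\mathsf w}_k\mid\tilde{\mathsf y}_k\rangle\ge\gamma\|\tilde{\mathsf y}_k\|^2 .$$
Since $\boldsymbol L$ is skew, the conditional expectation $\mathsf E_k$ over $i_k$ satisfies
$$\begin{aligned}\mathsf E_k\|\tilde{\mathsf z}_{k+1}\|^2&\le\|\tilde{\mathsf y}_k\|^2+2\gamma\langle\boldsymbol L\tilde{\mathsf w}_k\mid\tilde{\mathsf y}_k\rangle+\tfrac p2\|\mathsf y_k-\mathsf w_k\|^2\\&\le(1-p)\|\tilde{\mathsf z}_k\|^2+p\|\tilde{\mathsf w}_k\|^2-2\gamma\|\tilde{\mathsf y}_k\|^2-\tfrac p2\|\mathsf y_k-\mathsf w_k\|^2.\end{aligned}$$
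Also $\mathsf E_k\|\tilde{\mathsf z}_{k+1}\|^2\le2\|\tilde{\mathsf y}_k\|^2+p\|\mathsf y_k-\mathsf w_k\|^2$. With $b_k=\mathsf E\|\tilde{\mathsf w}_k\|^2$, we obtain
$$(1+\gamma)a_{k+1}\le(1-p)a_k+pb_k,\qquad b_{k+1}=(1-p)b_k+pa_{k+1}.$$
By induction, $a_k\le(1-\gamma/4)^ka_0$ and $b_k\le\frac p{p-\gamma/4}(1-\gamma/4)^ka_0$. Initialization costs $N$ calls and an iteration costs at most $3/2$ on average. The bound follows from $\log(1+s)\le s$.

In Case 3, the estimator of $\boldsymbol L\tilde{\mathsf z}_k$ is $\boldsymbol L_{i_k}\tilde{\mathsf z}_k-(\boldsymbol L_{i_k}-\boldsymbol L)\tilde{\mathsf z}_0$. Its mean is orthogonal to $\tilde{\mathsf z}_k$, and $J_\gamma$ is $(1+\gamma)^{-1}$-Lipschitz. With $u=2\kappa^2$, this gives
$$(k+u+1)^2a_{k+1}\le(k+u)^2a_k+u(a_k+a_0).$$
Induction yields $a_k\le a_0$, and summation then yields $a_k\le2ua_0/k$. An epoch therefore costs $17N$ calls and contracts by $(2s)^{-2}\le(1+s)^{-2}$. □

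## 4 Complexity

Let $G_1,\dots,G_N$ be independent standard skew matrices. Then $S=N^{-1/2}\sum_iG_i$ is also a standard skew matrix. A *solver* is a randomized procedure that makes adaptive requests $(i,q)$, receives $G_iq$, and outputs a vector $\hat x$. Its visits are defined as in Definition 2.1. Throughout this section, $\delta=10^{-6}$ and $\eta=\delta/4$.

### 4.1 Reduction to a single matrix

The following process reveals one matrix gradually, in the spirit of stochastic localization [9].

**Definition 4.1** *Let $W$ be a $d\times d$ matrix of independent $(\mathcal G_t)$-Brownian motions of variance $t/d$. A localization with $r$ rounds is given by random matrices $I=D_0\succeq D_1\succeq\dots\succeq D_r\succeq0$ such that $D_j$ is $\mathcal G_{j-1}$-measurable and $\operatorname{tr}(I-D_r)\le\delta d$. For $t\in\left]j-1,j\right]$, set $\Delta_t=D_{j-1}-D_j$, $D_t=D_j+(j-t)\Delta_t$, and*
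$$\mathrm dM_t=\Delta_t^{1/2}\,\mathrm dW_t\,D_t^{1/2}-D_t^{1/2}\,\mathrm dW_t^\top\Delta_t^{1/2},\qquad M_0=0. \tag{4.1}$$
*The terminal matrix is $M_r+D_r^{1/2}GD_r^{1/2}$, where $G$ is a standard skew matrix independent of $\mathcal G_r$.*

Differentiating (2.1) shows that, given $\mathcal G_{j-1}$, the increment $M_j-M_{j-1}$ is centered Gaussian with covariance $\mathcal C[D_{j-1}]-\mathcal C[D_j]$.

The next lemma summarizes $N$ explored subspaces by one matrix. Its fixed point equation uses shorted operators [2] and is related to Tyler's scatter estimator [15].

**Lemma 4.2** *Let $V_1,\dots,V_N$ be subspaces of $\mathbb R^d$, and let $Q_i$ be the orthogonal projector onto $V_i^\perp$. There is a matrix $0\preceq H\preceq I$, depending measurably on the subspaces, with the following properties.*

(i) *$H$ does not increase when the subspaces are enlarged.*

(ii) *$\operatorname{tr}(I-H)\le(\eta N)^{-1}\sum_i\dim V_i$.*

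(iii) *For every set $\mathcal J$ of at most $\eta N$ indices, $\frac1N\sum_{i\notin\mathcal J}\mathcal C[Q_i]\ge(1-3\eta)\,\mathcal C[H]$.*

*Proof.* For $0\preceq H\preceq I$, let $P_i$ be the orthogonal projector onto $H^{1/2}V_i$. Set $\bar P_H=\frac1N\sum_iP_i$ and $\Phi(H)=H^{1/2}(I-\bar P_H)H^{1/2}$. Then
$$\langle z\mid\Phi(H)z\rangle=\frac1N\sum_i\min_{w\in V_i}\langle z-w\mid H(z-w)\rangle .$$
Thus $\Phi$ is nondecreasing in $H$, nonincreasing in the subspaces, and continuous along decreasing sequences. For $u\in\left]0,1\right[$, set
$$\Phi_u(H)=uI+(1-u)\Phi(H),\qquad\Psi_u(H)=\big(\eta I+(1-\eta)\Phi_u(H)^{-1}\big)^{-1}.$$
The map $\Psi_u$ is order preserving, with values between $uI$ and $I$. Its iterates from $I$ decrease to a fixed point $H_u$, which is nondecreasing in $u$ and nonincreasing in the subspaces. The fixed point equation reads
$$\Phi_u(H_u)=(1-\eta)H_u(I-\eta H_u)^{-1}. \tag{4.2}$$
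Since $\Phi\preceq\Phi_u$ and $H_u$ is invertible,
$$\bar P_{H_u}\succeq I-(1-\eta)(I-\eta H_u)^{-1}\succeq\eta(I-H_u).$$
Taking traces gives (ii) for $H_u$. Hence $H=\lim_{u\downarrow0}H_u$ satisfies (i) and (ii), and it is measurable by construction.

Passing to the limit in (4.2) gives $\Phi(H)\succeq(1-\eta)H$. The range of $\bar P_H$ lies in that of $H$, so $\bar P_H\preceq\eta I$. Let $X$ be skew and set $\tilde X=H^{1/2}XH^{1/2}$. Since $(I-P_i)H^{1/2}=(I-P_i)H^{1/2}Q_i$ and $H\preceq I$,
$$\|Q_iXQ_i\|_F^2\ge\|(I-P_i)\tilde X(I-P_i)\|_F^2\ge\|\tilde X\|_F^2-\|P_i\tilde X\|_F^2-\|\tilde XP_i\|_F^2 .$$
Summing over $i\notin\mathcal J$ proves (iii). □

**Proposition 4.3** *Suppose that a solver makes at most $T\le\eta^2Nd$ requests. Let $n=T$ or, if $\eta N\ge1$, let $n$ be any deterministic bound on its number of visits. Then there are a localization with $r\le1+2n/(\eta N)$ rounds and a $\mathcal G_r$-measurable vector such that this vector and the terminal matrix have the same joint law as $(\hat x,S)$.*

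*Proof.* The *transcript* consists of the seed and the answers received so far. Let $V_i$ be the span of the vectors submitted to $G_i$, and let $Q_i$ be the projector onto $V_i^\perp$.

We first recall the usual Gaussian conditioning argument. Given the transcript, each $G_i-Q_iG_iQ_i$ is known, and the matrices $Q_iG_iQ_i$ are independent and centered Gaussian with covariances $\mathcal C[Q_i]$. Indeed, a request with $Q_iq=0$ reveals nothing, and otherwise we may take $q=Q_iq$ of unit norm. The new information is then
$$w=Q_iG_iq\sim\mathcal N\big(0,(Q_i-qq^\top)/d\big),$$
which is independent of the remaining blocks. Consequently, after $t$ answers $S$ is conditionally Gaussian, with some mean $\bar S_t$ and covariance $\mathcal C_t=\frac1N\sum_i\mathcal C[Q_i]$. The increment $\bar S_{t+1}-\bar S_t=(wq^\top-qw^\top)/\sqrt N$ has covariance $\mathcal C_t-\mathcal C_{t+1}$.

Next, divide the requests into rounds. A round continues as long as its requests other than the first involve at most $\eta N$ distinct indices. The starts of two consecutive rounds are more than $\eta N$ requests apart, with at least $\lfloor\eta N\rfloor$ changes of index between them. This gives the bound on $r$. Unused rounds are given $D_j=D_{j-1}$.

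When the first request of round $j$ is issued, include its vector in the corresponding $V_i$, compute $H$ by Lemma 4.2, and set $D_j=(1-3\eta)H$. These matrices decrease, and
$$\operatorname{tr}(I-D_j)\le3\eta d+T/(\eta N)\le\delta d .$$
By Lemma 4.2(iii), after every answer in round $j$,
$$\mathcal C_t\ge\mathcal C[D_j]. \tag{4.3}$$

We now generate the answers from the localization. Let $\mathcal G_0$ contain the seed and a supply of independent uniform variables. We maintain the following invariant during round $j$:
$$\text{given the transcript,}\quad M_j\sim\mathcal N\big(\bar S_t,\ \mathcal C_t-\mathcal C[D_j]\big). \tag{4.4}$$
It holds for $j=t=0$. At the start of round $j$, run (4.1) on $[j-1,j]$. Given the transcript, this adds an independent Gaussian with covariance $\mathcal C[D_{j-1}]-\mathcal C[D_j]$, so (4.4) is preserved.

To answer request $t+1$, note that by (4.3) and (4.4), $M_j-\bar S_t$ has the law of
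$$(wq^\top-qw^\top)/\sqrt N+Z,\qquad Z\sim\mathcal N(0,\mathcal C_{t+1}-\mathcal C[D_j])\text{ independent of }w.$$
Use a fresh uniform variable to draw $w$ from its conditional law given that this sum equals $M_j-\bar S_t$. Given the transcript, $w$ has the correct law, and (4.4) holds for $t+1$.

The simulated transcript thus has the law of the true one. By (4.4), the terminal matrix has conditional law $\mathcal N(\bar S_t,\mathcal C_t)$ given the final transcript, as does $S$. □

### 4.2 The residual along a localization

Fix a localization, and assume that $d\ge3000$ and $\theta\ge1/d$. We replace the unrevealed part of the matrix by a damping term $mD$. The scalar $m$ follows a random characteristic, a device used for Wigner matrices in [14].

Let $m_0\in\left]0,1\right[$ solve $m_0(\theta+m_0)=1$, so that $m_0\ge1/(1+\theta)$. Omitting time indices, define
$$R=(\theta I+M+mD)^{-1},\qquad\rho=\frac{\operatorname{tr}(\Delta R)}d,\qquad\frac{\mathrm dm}{\mathrm dt}=-\rho,$$
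where $m$ starts at $m_0$. This differential equation has a unique pathwise solution while $m\ge0$. Set
$$B=D^{1/2}RD^{1/2},\qquad\xi=\frac{\operatorname{tr}B}d-m,\qquad\zeta=\frac{\operatorname{tr}R}d,\qquad\beta=\frac{\|B\|_F^2}d .$$
Initially $R=m_0I$ and $\xi=0$. Let $\tau$ be the first time at which one of the inequalities
$$m>m_0/2,\qquad|\xi|<120m_0^2/d,\qquad\|M\|_F^2<200\delta d,\qquad\zeta<6300 \tag{4.5}$$
fails, with $\tau=r$ if none does. All estimates below concern $[0,\tau]$. On this interval all coefficients are bounded, so the stochastic integrals are martingales.

Since $M$ is skew,
$$\tfrac12(R+R^\top)=R^\top(\theta I+mD)R=R(\theta I+mD)R^\top. \tag{4.6}$$
In particular $\rho\ge0$, and $\int_0^\tau\rho\,\mathrm dt\le m_0/2$. Moreover, $\theta I+mD$ dominates both $\theta I$ and $D/(2m_0)$. Hence (4.6) gives
$$\|B\|\le2m_0,\quad\|D^{1/2}R\|^2\le\frac{2m_0}\theta,\quad\|D^{1/2}R\Delta^{1/2}\|_F^2\le2m_0d\rho,\quad\|R\Delta^{1/2}\|_F^2\le\frac{d\rho}\theta, \tag{4.7}$$
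and the same bounds hold with $R^\top$ in place of $R$.

For every matrix $X$, (4.1) gives the Itô rules
$$\mathrm dM\,X\,\mathrm dM=\tfrac1d\big(\Delta X^\top D+DX^\top\Delta-\operatorname{tr}(DX)\Delta-\operatorname{tr}(\Delta X)D\big)\,\mathrm dt, \tag{4.8}$$
$$(\operatorname{tr}(X\,\mathrm dM))^2\le\tfrac2d\big(\|D^{1/2}X\Delta^{1/2}\|_F^2+\|\Delta^{1/2}XD^{1/2}\|_F^2\big)\,\mathrm dt. \tag{4.9}$$
The derivative of $mD$ is $-\rho D-m\Delta$. Itô's formula and (4.8) therefore yield
$$\mathrm dR=-R\,\mathrm dM\,R+RFR\,\mathrm dt,\qquad F=-\xi\Delta+\tfrac1d(\Delta R^\top D+DR^\top\Delta). \tag{4.10}$$

**Lemma 4.4** *We have $\mathsf P(\tau<r)\le0.03$. On $[0,\tau]$,*
$$\beta\ge\max\{0.36\,m_0^2,\ 1-26000\,\theta\}. \tag{4.11}$$

*Proof.* We examine the four conditions in (4.5).

For $\xi$, the choice of $m$ gives $\mathrm d\xi=\operatorname{tr}(D\,\mathrm dR)/d$. By (4.7) and (4.10), its drift is at most $2m_0\rho|\xi|+8m_0^2\rho/d$ in absolute value. By (4.9) with $X=RDR/d$, its quadratic variation has rate at most $32m_0^3\rho/d^2$, and hence total at most $16m_0^4/d^2$. By Doob's inequality, its martingale part stays within $40m_0^2/d$ with probability at least $0.99$. On that event, Gronwall's lemma gives $|\xi|\le44e\,m_0^2/d<120m_0^2/d$.

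The process $\|M\|_F^2$ is a submartingale whose drift is at most $2\operatorname{tr}\Delta$, by (4.8). Its final mean is at most $2\delta d$. It therefore reaches $200\delta d$ with probability at most $0.01$.

By (4.7) and (4.10), the drift of $\zeta$ is at most $|\xi|\rho/\theta+4m_0\rho/(d\theta)\le124\rho$. Thus $\zeta+124(m-m_0/2)$ is a nonnegative supermartingale starting below $63$. It reaches $6300$ with probability at most $0.01$.

It remains to control $m$. Set $\sigma=\theta+m$, so that $1/2\le\sigma\le1/m_0$. Let $U$ be spanned by the eigenvectors of $D$ with eigenvalue below $0.9$. Let $U'$ be spanned by the right singular vectors of $M$ with singular value above $0.05$. The vectors $u$ with $u\perp U$, $u\perp U'$ and $Mu\perp U$ form a subspace of codimension at most $(20+8\cdot10^4)\delta d\le d/10$.

For such $u$ we have $R^{-1}u\in U^\perp$, so we can write $R^{-1}u=D^{1/2}z$ with $z\in U^\perp$. The map $u\mapsto z$ is linear and injective, and
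$$\langle z\mid Bz\rangle=\langle u\mid(\theta I+mD)u\rangle\ge0.9\sigma\|u\|^2,\qquad\|z\|^2\le(1.1\sigma)^2\|u\|^2/0.9 .$$
Hence $\langle z\mid Bz\rangle\ge\frac23m_0\|z\|^2$ on a subspace of dimension at least $0.9d$. The symmetric part of $B$ is positive semidefinite, so $\operatorname{tr}B/d\ge0.6m_0$. It follows that $m\ge0.6m_0-|\xi|>m_0/2$. The first condition in (4.5) never fails, which proves the probability bound.

Finally, $\beta\ge(\operatorname{tr}B/d)^2\ge0.36m_0^2$. By (4.6),
$$m+\xi=\theta\|D^{1/2}R\|_F^2/d+m\beta\le2m_0\theta\zeta+m\beta .$$
Thus $1-\beta\le4\theta\zeta+240/d\le26000\,\theta$. □

**Proposition 4.5** *Let $S$ be the terminal matrix, let $b$ be a fixed unit vector, and let $\hat x$ be $\mathcal G_r$-measurable. With probability at least $0.9$,*
$$\|(\theta I+S)\hat x-b\|^2\ge c\,\theta\,(1+\theta)^{-C(1+r)} .$$

*Proof.* Set $y=Rb$, $\varphi=\langle y\mid Dy\rangle$ and $\pi=\langle y\mid\Delta y\rangle$. We first show that $\varphi$ decreases slowly. Let
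$$a=\max\{1-30000\,\theta,\ m_0^2/4\}.$$
During round $j$, define $A=aD+(1-a)D_j$ and $\psi=\langle y\mid Ay\rangle$. Then $aD\preceq A\preceq D$ and $\mathrm dA=-a\Delta\,\mathrm dt$. At the end of the round, $A=D$.

With $X=R^\top AR$ and $\beta_A=\operatorname{tr}(DX)/d$, formulas (4.8) and (4.10) give
$$\mathrm d\psi=\Big[(\beta_A-a)\pi+\frac{\operatorname{tr}(\Delta X)}d\varphi-\frac2d\langle\Delta y\mid XDy\rangle+2\langle Ay\mid RFy\rangle\Big]\mathrm dt-2\langle Ay\mid R\,\mathrm dM\,y\rangle .$$
Put $\omega=m_0\rho\varphi+m_0^2\pi/d$ and $\chi=(2m_0d\rho\,\pi\varphi)^{1/2}$. Young's inequality gives $m_0\chi/d\le\omega$. From $A\preceq D$ and (4.7),
$$\begin{aligned}|\langle\Delta y\mid XDy\rangle|&\le2m_0\chi,&|\langle Ay\mid R\Delta y\rangle|&\le\chi,\\|\langle Ay\mid R\Delta R^\top Dy\rangle|&\le2m_0d\rho\varphi,&\quad|\langle Ay\mid RDR^\top\Delta y\rangle|&\le2m_0\chi.\end{aligned}$$
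Since $\operatorname{tr}(\Delta X)\ge0$, these bounds and (4.9) show that
$$\text{drift of }\psi\ \ge(\beta_A-a)\pi-252\,\omega,\qquad(\mathrm d\psi)^2\le32\,\psi\,\omega\,\mathrm dt. \tag{4.12}$$

To bound $\beta_A$, write $D_j=D^{1/2}ZD^{1/2}$ with $0\preceq Z\preceq I$. Then $\operatorname{tr}Z\ge\operatorname{tr}D_j\ge(1-\delta)d$, and so
$$\beta-\beta_A=(1-a)\operatorname{tr}\big(B^\top(I-Z)B\big)/d\le4\delta(1-a)m_0^2 .$$
If $a=m_0^2/4$, then (4.11) gives $\beta_A-a\ge m_0^2/10$. If $a=1-30000\,\theta$, it gives $\beta_A-a\ge300\,\theta$. In both cases $\beta_A-a\ge300m_0^2/d$.

Fix $u>0$. By (4.12) and $\varphi\le\psi/a\le4\psi/m_0^2$, the drift of $1/(\psi+u)$ is at most
$$\frac{-(\beta_A-a)\pi+300\,\omega}{(\psi+u)^2}\le\frac{300\,m_0\rho\varphi}{(\psi+u)^2}\le\frac{1200\,\rho}{m_0(\psi+u)}.$$
Therefore $e^{1200m/m_0}/(\psi+u)$, stopped at $\tau$, is a supermartingale within each round. At the start of a round $\psi\ge a\varphi$, and at its end $\psi=\varphi$. Since $\varphi_0=m_0^2$, iterating over the rounds and letting $u\downarrow0$ gives
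$$\mathsf E\big[\mathbf 1_{\{\tau=r\}}/\varphi_r\big]\le Ca^{-r}m_0^{-2}.$$
We have $a\ge(1+\theta)^{-C}$: use the first term in the definition of $a$ when $\theta\le1/60000$, and the second otherwise. By Lemma 4.4 and Markov's inequality, with probability at least $0.96$,
$$\tau=r\quad\text{and}\quad\varphi_r\ge c\,(1+\theta)^{-C(1+r)}. \tag{4.13}$$

We now compare $\varphi_r$ with the residual, on the event $\tau=r$. At time $r$, set $h=(\theta I+M)\hat x-b$. Then $y=\hat x-R(h+mD\hat x)$, so (4.7) gives
$$\varphi_r\le18\langle\hat x\mid D\hat x\rangle+4\|h\|^2/\theta .$$
Given $\mathcal G_r$, the residual $h+D^{1/2}GD^{1/2}\hat x$ is Gaussian with second moment
$$\|h\|^2+\frac{\operatorname{tr}D\,\langle\hat x\mid D\hat x\rangle-\|D\hat x\|^2}d\ \ge\ \|h\|^2+\frac{\langle\hat x\mid D\hat x\rangle}2\ \ge\ \frac{\theta\,\varphi_r}{36(1+\theta)} .$$
The claim follows from Lemma 2.3(iii) and (4.13). □

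Propositions 4.3 and 4.5 together give the following bound.

**Theorem 4.6** *There are universal constants $c_0\in\left]0,1\right]$ and $C_0$ with the following property. Let $d\ge3000$, $\theta\ge1/d$ and $\|b\|=1$. Suppose that a solver makes at most $T\le c_0Nd$ requests. Let $n=T$ or, if $N\ge1/\eta$, let $n$ be any deterministic bound on its number of visits. Then, with probability at least $0.9$,*
$$\|(\theta I+S)\hat x-b\|^2\ge c_0\,\theta\,(1+\theta)^{-C_0(1+n/N)}. \tag{4.14}$$

### 4.3 Total average complexity

**Lemma 4.7** *If $\epsilon\le1/2$, every $\epsilon$-accurate method calls at least $N/2$ distinct indices on average on some instance. This remains true under the restriction $\max_i\|L_i\|\le\lambda$.*

*Proof.* Take $f=\frac12\|\cdot-b\|^2$ with $b\ne0$, $g^\star=\frac12\|\cdot\|^2$ and $\mathsf z_0=(b,0)$. If all the matrices vanish, then $\mathsf z^\dagger=\mathsf z_0$, so the method returns $\mathsf z_0$ almost surely. Let $p_i$ be the probability that it calls index $i$ on this instance. If $L_i$ alone is changed to $\kappa I$, then $\mathsf z^\dagger\ne\mathsf z_0$, but the output is still $\mathsf z_0$ with probability at least $1-p_i$. Hence $p_i\ge1-\epsilon$ for every $i$. □

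We can now state the main result.

**Theorem 4.8** *There are universal constants $c>0$ and $N_0$ such that the following hold for all $N,d\ge1$, $\kappa>0$ and $\epsilon\in\left]0,1/2\right]$.*

(i) *The least total average complexity of an $\epsilon$-accurate method for Problem 1.1 lies between $cN\min\{d,k_\epsilon\}$ and $17N\min\{d,k_\epsilon\}$.*

(ii) *If $N\ge N_0$, every $\epsilon$-accurate method with total average complexity below $cNd$ makes at least $cNk_\epsilon$ visits on average on some instance.*

(iii) *If $N\le e^d$, both statements remain true when (1.1) is replaced by $\max_i\|L_i\|\le\lambda$.*

*Proof.* The upper bound is Theorem 3.3. Fix an $\epsilon$-accurate method with finite total average complexity $\mathsf T$. For (i), set $\mathsf V=\mathsf T$. For (ii), take $N_0=1/\eta$ and let $\mathsf V$ be the worst-case expected number of visits. Lemma 4.7 gives $N/2\le\mathsf V\le\mathsf T$, so we may assume $d\ge3000$.

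Set $\theta=\max\{10s,1/d\}$ and $L_i=\sqrt NG_i/\theta$, so that $L=S/\theta$. Let $\mathcal B$ be the event that $\|S\|\le10$ and $\frac1N\sum_i\|G_i\|^2\le100$. For (iii), replace the second condition by $\max_i\|G_i\|\le10$. By Lemma 2.3(i), $\mathsf P(\mathcal B)\ge0.8$ in either case. On $\mathcal B$ the matrices are admissible.

Write $Y=\theta I+S$. For $h\in\mathbb R^d$, take
$$f(x)=\tfrac12\|x\|^2-\langle h\mid x\rangle/\theta,\qquad g^\star(v)=\tfrac12\|v\|^2+\langle h\mid v\rangle/\theta,\qquad\mathsf z_0=0 .$$
The saddle point is $(Y^{-1}h,-Y^{-1}h)$. If the method returns $(x,v)$, set $\mathcal A(h)=(x-v)/2$. For matrices in $\mathcal B$, the mean squared error of $\mathcal A(h)$ as an estimate of $Y^{-1}h$ is at most $\epsilon\|Y^{-1}h\|^2$. Each call amounts to two requests with the same index.

Fix a unit vector $b$, and let $J$ be an integer to be chosen. Starting from $x_0=0$, compute $x_{j+1}=x_j+\mathcal A(b-Yx_j)$ for $j<J$, with fresh seeds. By Lemma 2.3(ii),
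$$\mathsf E\big[\mathbf 1_{\mathcal B}\|x_J-Y^{-1}b\|^2\big]\le2\epsilon^J/\theta. \tag{4.15}$$
On $\mathcal B$ this takes, on average, at most $4J\mathsf T$ requests and $4J\mathsf V$ visits. Abort if either count would exceed twenty times its bound. The probability that $\mathcal B$ occurs and we abort is at most $0.1$.

Next we turn a small error into a small residual. Set $\nu=c_0/4$, $l=\lceil\nu/\theta\rceil$ and $\Lambda=\theta+10$. The polynomial
$$P(t)=\frac{\sin\big((2l+1)\arcsin(\sqrt t/\Lambda)\big)}{(2l+1)\sqrt t/\Lambda}$$
has degree $l$. It satisfies $P(0)=1$ and $\sqrt t\,|P(t)|\le\Lambda/(2l)$ on $[0,\Lambda^2]$. Write $P(t)=1-tP_1(t)$ and output
$$\hat x=x_J-P_1(Y^\top Y)Y^\top(Yx_J-b).$$
This takes $2lN$ further requests, and $\hat x-Y^{-1}b=P(Y^\top Y)(x_J-Y^{-1}b)$. By (4.15) and Markov's inequality, with probability at least $0.6$,
$$\|Y\hat x-b\|^2\le\frac{\Lambda^2}{4l^2}\cdot\frac{20\epsilon^J}\theta\le500\,\nu^{-2}\theta(1+\theta)^2\epsilon^J. \tag{4.16}$$

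The resulting solver makes at most $84J\mathsf T+2\nu N/\theta$ requests and $84J\mathsf V+2\nu N/\theta$ visits. Note that $2\nu N/\theta\le c_0Nd/2$. Hence either $84J\mathsf T>c_0Nd/2$, or Theorem 4.6 applies with $n=84J\mathsf V+2\nu N/\theta$.

In the second case, (4.14) and (4.16) hold together with positive probability. Taking logarithms, and using $\log(1+\theta)\le\theta$ and $\mathsf V\ge N/2$, we obtain
$$J\log(1/\epsilon)\le C_1+C_2J\,(\mathsf V/N)\log(1+\theta),$$
with universal $C_1$ and $C_2$ that do not depend on $J$. Choose $J=1+\lceil C_1/\log2\rceil$. We have proved that
$$\mathsf T\ge cNd\qquad\text{or}\qquad\mathsf V\ge cN\frac{\log(1/\epsilon)}{\log(1+\theta)} .$$
If $\theta=1/d$, the second alternative implies the first, with a smaller $c$. If $\theta=10s$, then $\log(1+\theta)\le10\log(1+s)$, and the second alternative together with $\mathsf V\ge N/2$ gives $\mathsf V\ge cNk_\epsilon$. □

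Theorem 4.6 also applies without strong convexity.

**Corollary 4.9** *Let $d\ge3000$ and $0<\epsilon\le c_1\lambda$, where $c_1$ is a suitable universal constant. Consider the games*
$$\min_{\|x\|\le1}\max_{\|v\|\le1}\langle Lx-h\mid v\rangle,$$
*where (1.1) holds and $h$ is a known vector with $\|h\|\le\lambda$. The total average complexity of reaching an expected duality gap at most $\epsilon$ is*
$$\Theta\big(\min\{\lambda^2/\epsilon^2,\ \sqrt N\lambda/\epsilon,\ Nd\}\big).$$

*Proof.* On these games, stochastic mirror descent reaches expected gap $\epsilon$ with $\mathcal O(\lambda^2/\epsilon^2)$ calls [12]. The variance-reduced extragradient method needs $\mathcal O(N+\sqrt N\lambda/\epsilon)$ calls on average [1], and reading the matrices needs $Nd$. The least of these gives the upper bound.

For the lower bound, let $N'\le N$ and $\theta\in[1/d,1]$. Form $S$ from $N'$ standard skew matrices. With $k=\lfloor N/N'\rfloor$ and $\alpha=\lambda/(21\sqrt{N'})$, set
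$$L_i=\alpha\Big(\theta I+\frac N{k\sqrt{N'}}G_{\lceil i/k\rceil}\Big)\ \text{ for }i\le kN',\qquad L_i=\alpha\theta I\ \text{ otherwise.}$$
Then $L=\alpha(\theta I+S)$, and (1.1) holds with probability at least $0.9$. Take $h=\alpha\sqrt{\theta/20}\,b$ with $\|b\|=1$. By Lemma 2.3(ii), $\|L^{-1}h\|\le1$ with probability at least $0.9$. In that case the gap at $(x,v)$ is at least $\|Lx-h\|$.

Suppose that a method has complexity $\mathsf T\le c_0N'/(20\theta)$. Abort it after $c_0N'/\theta$ requests, which happens with probability at most $0.1$ on admissible instances. Apply Theorem 4.6 to its primal output multiplied by $\sqrt{20/\theta}$. The right-hand side of (4.14) is at least $c_0e^{-2C_0}\theta$. With probability at least $0.6$, all four favorable events occur. Hence some admissible instance has expected gap at least $2c_1\lambda\theta/\sqrt{N'}$, for a universal $c_1\in\left]0,1\right]$.

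Put $u=c_1\lambda/\epsilon\ge1$, $N'=\min\{N,\lfloor u^2\rfloor\}$ and $\theta=\max\{\sqrt{N'}/u,1/d\}$. That gap is then at least $2\epsilon$, so reaching gap $\epsilon$ requires $\mathsf T>c_0N'/(20\theta)$. If $u^2\ge N$, then $N'/\theta=\min\{\sqrt Nu,Nd\}$. Otherwise $N'/\theta\ge u^2/2$. □

**Remark 4.10** We note three consequences of Theorem 4.8.

(i) For $\kappa\ge\sqrt N$, the complexity is $\Theta(\min\{Nd,\sqrt N\kappa\log(1/\epsilon)\})$. The factor $\sqrt N$ is already necessary in dimension of order $(\kappa/\sqrt N)\log(1/\epsilon)$. A bound of the form reported in [16] therefore cannot extend to a sampled coupling.

(ii) For $N=1$ and $\kappa\ge1$, the complexity is $\Theta(\min\{d,\kappa\log(1/\epsilon)\})$, uniformly in the three parameters. This covers both of the regimes studied in [4, 7, 18].

(iii) Part (ii) of the theorem covers block sketches and iterative local solvers. If each matrix is stored on its own machine, they cannot lower the order of the number of machine activations until the total number of products is proportional to $Nd$.

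## 5 Conclusion

We determined the total average complexity of Problem 1.1 in terms of the number of matrices, the dimension, the condition number and the accuracy. Up to a universal factor, no method improves on the better of variance reduction and reading the data. The result concerns products with the matrices and their transposes. It does not cover exact resolvents of the individual couplings, or arbitrary messages computed from them. Under individual norm bounds, the range $N>e^d$ is also not covered.
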